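\documentclass[a4paper]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\newcommand{\vcdim}{\mathrm{VCdim}}
\newcommand{\bigO}{\mathcal{O}}
\newtheorem{theorem}{Theorem}

\title{Hardness of Graph VC-Dimension by a Single Count}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A set $Y$ of vertices of a graph is \emph{shattered} if closed neighborhoods cut out all of its subsets, and the \emph{VC-dimension} of the graph is the maximum size of such a set. Coudert, Csikós, Ducoffe and Viennot proved that an $n$-vertex graph $G$ can be turned, in $\bigO(k2^kn^2)$ time, into a graph whose VC-dimension is at least $k$ exactly when $G$ has a $k$-clique. We give a short, self-contained proof of this theorem for all $k$. Earlier arguments use a case analysis to locate the shattered set before extracting a clique from it. We arrange the $k$ copies of $V(G)$ used in the classical reduction along a cycle, after which one pigeonhole argument performs both tasks.
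\end{abstract}

\textbf{Keywords:} VC-dimension, graph, $W[1]$-hardness

\section{Introduction}

The \emph{VC-dimension}, introduced by Vapnik and Chervonenkis~\cite{VC71}, measures the richness of a set system and governs its learnability~\cite{BEHW89}. Applied to the neighborhoods of the vertices of a graph, it becomes a graph parameter, and bounds on it lead to faster algorithms, for example for the diameter~\cite{DHV22}. It is therefore natural to ask how hard it is to compute. The problem is LOGNP-complete for set systems~\cite{PY96} and for graphs~\cite{KKRUW97}. See~\cite{FGMT25} for recent work on structural parameters.

Downey, Evans and Fellows~\cite{DEF93} proved that, for set systems, the problem is $W[1]$-hard when parameterized by the dimension. They map an instance $G=(V,E)$ of $k$-\textsc{Clique} to a set system on $V\times\{1,\dots,k\}$. Ranges of size two encode the edges of $G$, and the ranges $V\times S$ with $|S|\ge3$ supply the larger traces. This reduction was carried over to graphs by Bazgan, Foucaud and Sikora~\cite[Theorem~13]{BFS19}, by Drange, Greaves, Muzi and Reidl~\cite[Theorem~17]{DGMR23}, and by Coudert, Csikós, Ducoffe and Viennot~\cite[Theorem~1]{CCDV24}. All three start from an incidence graph, with elements on one side and ranges on the other. Given a shattered $k$-set $Y$, they need three facts:
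\begin{enumerate}
\item[(i)] $Y$ does not meet both sides;
\item[(ii)] $Y$ is not contained in the side of the ranges;
\item[(iii)] if $Y$ consists of elements, then it yields a clique of $G$.
\end{enumerate}
Coudert et al.\ prove (i) and (ii) by case analysis and quote~\cite{DEF93} for (iii). Bazgan et al.\ prove (i) and (ii) for $k>3$. For (iii) they use, without a separate argument, that none of their ranges $V\times S$ meets $Y$ in exactly two elements. Drange et al.\ work with open neighborhoods, for which (i) is immediate. They prove (ii), and obtain (iii) by first showing that $Y$ meets each copy of $V$ once.

\paragraph*{Our Contributions.}
We prove the theorem of Coudert et al., with the same parameter and time bound, without steps (i) and (ii) and without determining how $Y$ is spread over the copies of $V$. We turn each copy into a clique and join these cliques along a cycle. The vertices of the $i$th copy then do the work of the range $V\times\{i-1,i,i+1\}$, which we omit. As a result, the graph without its edge-encoding vertices has only as many distinct closed neighborhoods as a $k$-set has subsets of size at least three. Wherever $Y$ lies in that graph, these subsets use up all the neighborhoods, so every pair of $Y$ must come from an edge of $G$.

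The copies of $V$ and the two kinds of ranges are due to~\cite{DEF93}. The exclusion of vertices with two neighbors from $Y$ appears in~\cite{BFS19,DGMR23,CCDV24}. The observation that the larger subsets of $Y$ exhaust the ranges $V\times S$ is used within step (iii) in~\cite{DGMR23}. Our addition is the cycle, which makes this count valid before $Y$ has been located.

\smallskip
\textbf{Organization.} Section~\ref{sec:def} fixes the terminology, Section~\ref{sec:hard} states and proves the theorem, and Section~\ref{sec:concl} discusses the scope of the argument.

\section{Definitions and notation}
\label{sec:def}

Graphs are finite, simple and undirected, and $[k]=\{1,\dots,k\}$. The \emph{closed neighborhood} $N_H[x]$ of a vertex $x$ in a graph $H$ consists of $x$ and its neighbors. The \emph{trace} of $x$ on a set $Y\subseteq V(H)$ is $N_H[x]\cap Y$. The set $Y$ is \emph{shattered} if each of its subsets is the trace of some vertex, and $\vcdim(H)$ is the maximum size of a shattered set. Subsets of shattered sets are shattered, so $\vcdim(H)\ge k$ if and only if some set of exactly $k$ vertices is shattered. We call a set \emph{large} if it has at least three elements.

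\section{W[1]-hardness}
\label{sec:hard}

Since \textsc{Clique} is $W[1]$-hard when parameterized by the size of the clique~\cite{DF95}, the following theorem implies that deciding whether $\vcdim(H)\ge k$ is $W[1]$-hard when parameterized by $k$. Its proof uses no outside result.

\begin{theorem}[{\cite[Theorem~1]{CCDV24}}]\label{thm:main}
Given a graph $G=(V,E)$ on $n$ vertices and a parameter $k\le n$, one can construct in $\bigO(k2^kn^2)$ time a graph $H_G$ such that $\vcdim(H_G)\ge k$ if and only if $G$ has a $k$-clique.
\end{theorem}

\begin{proof}
For $k\le2$, the graph $G$ has a $k$-clique unless $k=2$ and $E=\emptyset$. In that case we output a single vertex. Otherwise we output a star with three leaves, any two of which form a shattered set. From now on $k\ge3$, and $q$ denotes the number of large subsets of $[k]$.

\medskip\noindent\emph{Construction.}
Take the cycle $1,2,\dots,k$, with indices read modulo $k$. For each large set $S\subseteq[k]$ that is not of the form $\{i-1,i,i+1\}$, add a vertex whose neighbors are the elements of $S$. The resulting graph $F$ has two properties.
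\begin{enumerate}
\item[(a)] Every large subset of $[k]$ is the trace on $[k]$ of a vertex of $F$, namely of a cycle vertex or of an added vertex.
\item[(b)] $F$ has at most $q$ distinct closed neighborhoods. Indeed, for $k\ge4$ the $k$ triples $\{i-1,i,i+1\}$ are distinct, so $F$ has $q$ vertices, and for $k=3$ it is a triangle.
\end{enumerate}
Obtain $B$ from $F$ by blowing up each cycle vertex $i$ into the clique $V\times\{i\}$. That is, two distinct vertices of $B$ are adjacent exactly when they come from equal or adjacent vertices of $F$. Then $B$ also has at most $q$ distinct closed neighborhoods.

Finally, obtain $H_G$ from $B$ by adding, for every edge $uv\in E$ and all $i,j\in[k]$ (possibly equal), an \emph{edge vertex} whose only neighbors are $(u,i)$ and $(v,j)$. Writing down $B$ takes $\bigO(kn^2+k2^kn)$ time, and the edge vertices take $\bigO(k^2n^2)$ time. Both terms are $\bigO(k2^kn^2)$.

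\medskip\noindent\emph{From a clique to a shattered set.}
Let $\{v_1,\dots,v_k\}$ be a $k$-clique of $G$, and let $Y=\{(v_i,i)\mid i\in[k]\}$. By (a), every large subset of $Y$ is the trace of a vertex of $B$. Every other subset is contained in a pair $\{(v_i,i),(v_j,j)\}$ with $i\ne j$. Consider the four edge vertices that join $(v_i,i)$ or $(v_i,i+1)$ to $(v_j,j)$ or $(v_j,j+1)$. As $(v_i,i+1)$ and $(v_j,j+1)$ are not in $Y$, their traces are the four subsets of this pair. Thus $Y$ is shattered.

\medskip\noindent\emph{From a shattered set to a clique.}
Let $Y$ be a shattered $k$-set of $H_G$. Each of its vertices lies in at least $2^{k-1}\ge4$ closed neighborhoods, whereas an edge vertex lies in only three. Hence $Y\subseteq V(B)$. It follows that the vertices of $B$ have at most $q$ distinct traces on $Y$, and that no edge vertex has a large trace.

The $q$ large subsets of $Y$ must therefore be traces of vertices of $B$, and this leaves no room for any other trace from $B$. So every pair in $Y$ is the trace of an edge vertex, and has the form $\{(u,i),(v,j)\}$ with $uv\in E$. The first coordinates of the $k$ vertices of $Y$ are thus pairwise distinct and adjacent in $G$, and they form a $k$-clique.
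\end{proof}

\section{Conclusion}
\label{sec:concl}

To extract the clique, the proof uses only one fact about $B$: the number of its distinct closed neighborhoods. This is why no case analysis on the position of $Y$ is needed. For $k\ge4$ the graph $H_G$ is neither split nor bipartite. Theorem~\ref{thm:main} asks for neither property, and for hardness within those classes we refer to the constructions of~\cite{BFS19,CCDV24}.

\end{document}
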